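# On the Exact Sample Complexity of Learning Simplices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with its leading constant, the number of uniform samples needed to learn a $K$-dimensional simplex to total-variation error $\epsilon$. The earlier bounds were $O\big(\frac{K^2}{\epsilon}\log\frac K\epsilon\big)$, for the Maximum Likelihood Estimator (MLE), and $\Omega(K/\epsilon)$. We prove that as $K\to\infty$ and $\epsilon\to0$, at arbitrary relative speeds, the sample complexity is $(\kappa+o(1))K^2/\epsilon$ for an explicit constant $\kappa\approx0.4417$. The lower bound covers all estimators, including those that do not output a simplex. We also prove that MLE needs $(1+o(1))K^2/\epsilon$ samples, about $2.26$ times the optimum.

## 1 Introduction

In an unmixing problem, each observation is a blend of $K+1$ unknown sources in unknown proportions. Pixels of a hyper-spectral image and expression profiles of bulk tissue are the usual examples. When the proportions are uniformly distributed, the observations are uniform points in the simplex spanned by the sources, and the task is to recover that simplex.

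Najafi et al. [1] showed that the smallest simplex containing the data, which is the MLE, has total-variation error at most $\epsilon$ with probability $1-\zeta$ once
$$n\ge \frac C\epsilon\Big[K^2\log\frac K\epsilon+\log\frac1\zeta\Big].\tag{1}$$
Two questions follow. How many samples does MLE really need? Can another estimator use fewer? We answer both to first order. Let $\Phi$ be the standard normal distribution function, and put
$$J\triangleq-\int_{\mathbb R}\Phi(t)\log\Phi(t)\,dt\approx0.9032,\qquad \kappa\triangleq\frac1{\sqrt{2\pi}\,J}\approx0.4417 .$$
For fixed $\zeta\in(0,1)$, as $K\to\infty$ and $\epsilon\to0$, the required sample sizes are
$$(1+o(1))\frac{K^2}\epsilon\ \text{ for MLE},\qquad(\kappa+o(1))\frac{K^2}\epsilon\ \text{ for the best estimator}.$$
The optimal estimator averages each facet over the positions consistent with the data. By the first formula, no sharper analysis of MLE can match it. Along the way we remove the factor $\log(K/\epsilon)$ from (1) for all values of the parameters.

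Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 presents the estimator and the results, and Section 4 concludes. The theorems are proved in Appendix A, and the lemmas and the corollary in Appendix B.

### 1.1 Related Works

On the statistical side, Brunel [6] obtained the rate $\log n/n$ for polytopes in fixed dimension, and [1] made the dependence on $K$ polynomial for simplices. Saberi et al. [2, 3] studied noisy samples, and [3] gives the noiseless lower bound $\Omega(K/\epsilon)$. The recent paper of Li, Guo and Zeng [4] still lists (1) as the best upper bound. On the algorithmic side, Anderson, Goyal and Rademacher [5] gave a polynomial-time learner with a much larger sample size. We use the representation by exponential variables that underlies their reduction to independent component analysis.

In fixed-dimensional models whose support depends on the parameter, it is known that the local limit is a Poisson experiment and that Bayes estimators can beat MLE [7, 8]. Linear-programming estimators for such models appear in [9]. Our problem has $K(K+1)$ parameters with $K\to\infty$, which that theory does not cover.

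Our constant agrees with the value $0.442$ that Opper and Haussler [10] computed, by methods of statistical mechanics, for learning one halfspace from labeled examples. Averaging over consistent hypotheses is the idea behind Pitman's estimator and the Bayes point [11, 12]. We do not rely on those calculations.

Several proof ideas are also borrowed. Our resampling identity is a Nishimori identity, and we use it for a form of overlap concentration; see [13], and [14] for log-concave measures. The two-replica argument for Gaussian marginals goes back to Sudakov and to Diaconis and Freedman [15]. The Gamma law in the proof of Lemma 6 is of the type studied in [16].

## 2 Notation and Definitions

Let $\mathcal S_T\subset\mathbb R^K$ be a simplex with vertices $v_0,\dots,v_K$ and volume $V_T>0$. The data $X_1,\dots,X_n$ are i.i.d. and uniform on $\mathcal S_T$. We identify a simplex with its uniform distribution, so that
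$$\mathcal D_{\rm TV}(\mathcal S,\mathcal S')=1-\frac{\mathrm{Vol}(\mathcal S\cap\mathcal S')}{\max\{\mathrm{Vol}(\mathcal S),\mathrm{Vol}(\mathcal S')\}}.$$
$\mathcal S_{\rm ML}$ denotes any minimum-volume simplex containing the data. The letters $c,C$ denote positive universal constants that may change from line to line. Asymptotic statements refer to an arbitrary sequence of problems with
$$K\to\infty,\qquad n/K^2\to\infty.\tag{2}$$

Let $\mu$ be the law of a vector $x\in\mathbb R^K$ with i.i.d. standard exponential coordinates. With $|\cdot|$ the Euclidean norm, define
$$\|\theta\|^2\triangleq\mathbb E_\mu(\theta\cdot x)^2=|\theta|^2+(\mathbf 1\cdot\theta)^2,\qquad m(\theta)\triangleq\mathbb E_\mu(\theta\cdot x)_+,\qquad B_R\triangleq\{\|\theta\|\le R\}.$$
The function $m$ is $1$-Lipschitz for $\|\cdot\|$.

Let $p(X)\in\mathbb R^{K+1}$ be the barycentric coordinates with respect to $\mathcal S_T$. The subscript $-j$ deletes coordinate $j$. Multiplying each $p(X_i)$ by an independent Gamma$(K+1)$ variable gives vectors $z_i$ with i.i.d. standard exponential coordinates.

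**Definition 1 (Tilted facets).** For $0\le j\le K$ and $\theta\in\mathbb R^K$, let $H_j(\theta)\triangleq\{X:\ p_j(X)\ge\theta\cdot p_{-j}(X)/n\}$. The tilts for which this halfspace contains the data form the convex set
$$\mathcal C_j\triangleq\{\theta:\ \theta\cdot z_{i,-j}\le nz_{ij}\ \text{ for all } i\}.$$

We use the following known results.

- **(T1)** [17] Linear images of log-concave laws are log-concave. A real log-concave $Y$ with $\mathbb EY^2=1$ satisfies $\mathbb P(|Y|>t)\le Ce^{-ct}$, and hence $\mathbb E|Y|\ge c$. Log-concave laws on $\mathbb R$ or $\mathbb R^2$, possibly degenerate, with a common bound on the second moment form a weakly compact set. All moments are continuous on this set.
- **(T2)** [18, Theorem 1.2] If $Y$ is log-concave in dimension $K\ge2$ and $f$ is $1$-Lipschitz, then $\mathrm{Var}f(Y)\le C\log K\,\|\mathrm{Cov}\,Y\|_{\rm op}$.
- **(T3)** [19, Theorem 2.3; due to Nguyen and to Wang] If $Y$ has a log-concave density $f$ on $\mathbb R^K$, then $\mathrm{Var}\log f(Y)\le K$.
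- **(T4)** [20] For a class of VC dimension $D$ and $N\ge C_\delta D$, with probability at least $1-e^{-c_\delta N}$, a set of $N$ i.i.d. points meets every member of probability at least $\delta$.
- **(T5)** [21, Theorem 4.4] For a Poisson process $\Pi$ with diffuse intensity $\Lambda$ and $f\ge0$, we have $\mathbb E\sum_u f(u,\Pi\setminus u)=\int\mathbb Ef(u,\Pi)\,\Lambda^k(du)$. The sum runs over $k$-tuples of distinct points.

## 3 Optimal Learning of Simplices: Method and Results

MLE pushes each facet inward until the data stop it. Our estimator uses MLE on a vanishing fraction of the data to locate the facets, and then averages each facet with an approximate likelihood weight.

**Definition 2 (Averaged-facet estimator).** Put $n_0=\lceil K\sqrt n\rceil$ and $n_1=n-n_0$.

1. From the first $n_0$ points, compute their mean $\bar X$ and the vertices $\tilde v_0,\dots,\tilde v_K$ of their MLE.
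2. Let $\mathcal H_j$ be the set of affine functions $h$ with $h(\tilde v_j)=1$ and $h(X_i)\ge0$ for all $i>n_0$. With $dh$ the $K$-dimensional Lebesgue measure, compute
$$\bar h_j=\frac{\int_{\mathcal H_j}h\,e^{-n_1(K+1)h(\bar X)}\,dh}{\int_{\mathcal H_j}e^{-n_1(K+1)h(\bar X)}\,dh}.$$
3. Output $\hat{\mathcal S}=\{X:\bar h_j(X)\ge0\text{ for all }j\}$.

As a safeguard, output $\mathcal S_{\rm ML}$ if these steps do not produce a simplex within distance $2K^2/n$ of $\mathcal S_{\rm ML}$.

We begin with a finite-sample bound. None of our results places any condition on the shape of $\mathcal S_T$.

**Theorem 1 (Finite-sample bound).** For all $K\ge1$, $n>K$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$, both $\mathcal S_{\rm ML}$ and $\hat{\mathcal S}$ are within total-variation distance $C\big(K^2+\log\frac1\zeta\big)/n$ of $\mathcal S_T$.

The next three theorems are the main results.

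**Theorem 2 (Exact error of MLE).** Under (2), $\frac n{K^2}\mathcal D_{\rm TV}(\mathcal S_T,\mathcal S_{\rm ML})\to1$ in probability, uniformly in $\mathcal S_T$.

**Theorem 3 (Exact error of the averaged-facet estimator).** Under (2), $\frac n{K^2}\mathcal D_{\rm TV}(\mathcal S_T,\hat{\mathcal S})\to\kappa$ in probability, uniformly in $\mathcal S_T$.

**Theorem 4 (Matching lower bound).** Let $\hat P$ be any estimator, possibly randomized, that outputs a probability measure on $\mathbb R^K$. Let the vertices of $\mathcal S_T$ be i.i.d. standard Gaussian vectors. Under (2), for every $\eta>0$,
$$\mathbb P\big\{\mathcal D_{\rm TV}(\mathcal S_T,\hat P)\le(\kappa-\eta)K^2/n\big\}\to0 .$$

**Corollary 1 (Sample complexity).** Let $n^*(K,\epsilon,\zeta)$ be the least $n$ for which some estimator has error at most $\epsilon$ with probability at least $1-\zeta$, for every $\mathcal S_T$. For fixed $\zeta\in(0,1)$, as $K\to\infty$ and $\epsilon\to0$,
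$$n^*(K,\epsilon,\zeta)=(\kappa+o(1))\,K^2/\epsilon .$$
With $n\sim aK^2/\epsilon$, the success probability of MLE tends to $1$ if $a>1$ and to $0$ if $0<a<1$. Under (2), the minimax expected error is $(\kappa+o(1))K^2/n$.

In outline, the constant arises as follows. Near one facet the data form approximately a Poisson process, and the posterior of the tilt $\theta$ is log-concave. At a typical location $x$, the posterior of the height $\theta\cdot x$ is nearly Gaussian. An exact dilation identity forces its standard deviation to be $K/J$ to first order. Each of the $K+1$ facets then contributes an error of $\kappa K/n$.

## 4 Conclusions

We have found the first-order sample complexity of learning a high-dimensional simplex, and shown that the minimum-volume rule exceeds it by the factor $1/\kappa$. The results are statistical, and we make no claim about running time. The leading constants are proved for $K\to\infty$ and $\epsilon\to0$. The exact error when $n/K^2$ stays bounded remains open.

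## Appendix A: Proof of Theorems

The proofs of Theorems 1–3 use only barycentric coordinates, so they are uniform in $\mathcal S_T$.

### A.1 Proof of Theorem 1

By (T1), a log-concave $Y$ with $\mathbb EY^2=1$ and $\mathbb EY\ge-c_0$ satisfies $(c-c_0)/2\le\mathbb EY_+\le c_0+\mathbb P(Y>c_0)^{1/2}$. We can therefore fix a universal $c_0\in(0,\frac14)$ such that, for $\theta\ne0$,
$$\mathbf 1\cdot\theta\ge-c_0\|\theta\|\quad\Longrightarrow\quad\mu\{\theta\cdot x>c_0\|\theta\|\}\ge2c_0.\tag{3}$$
For a set $\mathcal C\ni0$, let $\rho(\mathcal C)=\sup\{\|\theta\|:\theta\in\mathcal C,\ \mathbf 1\cdot\theta\ge-c_0\|\theta\|\}$, and write $\rho_j=\rho(\mathcal C_j)$. Treating the cases $\|\theta\|>\rho(\mathcal C)$ and $\|\theta\|\le\rho(\mathcal C)$ separately gives
$$\mathbf 1\cdot\theta\le2\rho(\mathcal C)-c_0\|\theta\|\qquad(\theta\in\mathcal C).\tag{4}$$

**Lemma 1.** For $CK\le r\le cn$ we have $\mathbb P(\rho_j>r)\le2e^{-cr}$. For $CK^2\le r\le cn$ we have $\mathbb P(\sum_j\rho_j>r)\le2e^{-cr}$.

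**Lemma 2.** Suppose $\omega=\sum_j\|\theta_j\|/n\le c$. Then $\mathcal S=\bigcap_jH_j(\theta_j)$ is a simplex. The matrix $A$ whose columns are the barycentric coordinates of its vertices satisfies $\|A-I\|_F\le C\omega$. Moreover,
$$\log\frac{V_T}{\mathrm{Vol}(\mathcal S)}=\frac1n\sum_j\mathbf 1\cdot\theta_j+O(\omega^2),\tag{5}$$
$$\mathcal D_{\rm TV}(\mathcal S_T,\mathcal S)=\frac1n\sum_jm(\theta_j)+\frac1n\Big(\sum_j\mathbf 1\cdot\theta_j\Big)_-+O(\omega^{4/3}).\tag{6}$$

**Lemma 3.** There is a universal $\delta_0>0$ with the following property. Suppose that $\sum_j\rho_j\le cn$ and that every halfspace containing the data has probability at least $1-\delta_0$. Then every simplex of volume at most $V_T$ that contains the data equals $\bigcap_jH_j(\theta_j)$ for some $\theta_j\in\mathcal C_j$ with $\sum_j\|\theta_j\|\le C\sum_j\rho_j$.

Take $r=C(K^2+\log\frac1\zeta)$. If $r>cn$, the theorem is trivial. Otherwise, by Lemma 1 and (T4), with probability at least $1-\zeta$ the hypotheses of Lemma 3 hold and $\sum_j\rho_j\le r$. Since $\mathrm{Vol}(\mathcal S_{\rm ML})\le V_T$, Lemmas 3 and 2 bound the error of MLE by $Cr/n$. The safeguard extends the bound to $\hat{\mathcal S}$. ∎

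Under (2), Lemma 1 also gives a universal $C_0$ for which the event
$$\mathcal G=\{\max_j\rho_j\le C_0K\}$$
has probability tending to $1$.

### A.2 The Poisson model of one facet

Let $\Pi$ be a Poisson process on $\mathbb R_+^K\times\mathbb R_+$ with intensity $\mu(dx)\,dy$. Define
$$\mathcal C=\{\theta:\ \theta\cdot x\le y\ \text{ for all }(x,y)\in\Pi\},\qquad\pi(d\theta)=Z^{-1}e^{\mathbf 1\cdot\theta}\,1_{\mathcal C}(\theta)\,d\theta .$$
We write $\langle\cdot\rangle$ for integration against $\pi$, and put $b=\langle\theta\rangle$ and $\mathrm{val}(\mathcal C)=\max_{\mathcal C}\mathbf 1\cdot\theta$. For each $r$, only finitely many points have $y\le r|x|$. So $\mathcal C$ is locally a polyhedron and has $0$ in its interior.

**Lemma 4.** (a) Let $\mathcal D\ni0$ be convex with positive volume. Let $L$ be linear, with $L(\theta)\le A-a\|\theta\|$ on $\mathcal D$ for some $a>0$. Then the probability measure $\nu\propto e^L1_{\mathcal D}$ satisfies $\int e^{a\|\theta\|/2}d\nu\le2^Ke^{A/2}$.

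(b) The measure $\pi$ is almost surely well defined, $\mathbb E\langle\|\theta\|^2\rangle\le CK^2$, and $\mathbb P(\rho(\mathcal C)>CK)+\mathbb E\pi(B_{CK}^c)\to0$.

**Lemma 5 (Coupling).** Assume (2), and let $R/K$ be any sufficiently large constant. Let $\pi_j^R$ be the probability measure with density proportional to $e^{\mathbf 1\cdot\theta}$ on $\mathcal C_j\cap B_R$. For each $j$, the data can be coupled with $\Pi$ so that $\mathcal D_{\rm TV}(\pi_j^R,\pi)=o_P(1)$ and, with probability tending to $1$,
$$\mathcal C\subseteq\mathcal C_j,\qquad\mathcal C_j\cap B_R\subseteq(1+o(1))\,\mathcal C .$$

The next two lemmas supply the constants $1$ and $\kappa$.

**Lemma 6 (Near-maximizers).** If $K\to\infty$ and $\eta=\eta_K\to0$, then
$$\sup\{|m(\theta)-K|:\ \theta\in\mathcal C,\ \mathbf 1\cdot\theta\ge\mathrm{val}(\mathcal C)-\eta K\}=o_P(K).$$

For measurable $q:\mathbb R_+^K\times\mathbb R\to[0,1]$ and $T>0$, define the local loss
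$$\ell_T(q,\theta)=\int\mu(dx)\int_{|y-\theta\cdot x|\le TK}\big|q(x,y)-1\{y\ge\theta\cdot x\}\big|\,dy .$$

**Lemma 7 (The posterior).** As $K\to\infty$, the following hold.

(a) $\mathbb E\langle(\beta_0\mathbf 1\cdot\theta+\beta\cdot\theta)^2\rangle\le CK(\beta_0^2+|\beta|^2)$ for all deterministic $\beta_0\in\mathbb R$ and $\beta\in\mathbb R^K$.

(b) $m(b)=\kappa K+o_P(K)$ and $\mathbf 1\cdot b=o_P(K)$.

(c) For each $\eta>0$ there is a $T$ such that $\sup_q\pi\{\ell_T(q,\theta)\le(2\kappa-\eta)K\}=o_P(1)$.

### A.3 Proof of Theorem 2

Put $\delta=K^2/n$. With probability tending to $1$, $\mathcal G$ holds and Lemma 3 gives $\mathcal S_{\rm ML}=\bigcap_jH_j(\theta_j)$ with $\sum_j\|\theta_j\|\le CK^2$.

A maximizer of $\mathbf 1\cdot\theta$ over $\mathcal C_j$ has norm at most $\rho_j$. By Lemma 2, these maximizers define another simplex containing the data, and its volume is at least that of $\mathcal S_{\rm ML}$. By (5), the gaps $g_j=\mathrm{val}(\mathcal C_j)-\mathbf 1\cdot\theta_j\ge0$ therefore satisfy
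$$\sum_jg_j\le C\delta K^2 .$$
Since $\mathrm{val}(\mathcal C_j)\ge0$, (4) gives $\|\theta_j\|\le C(K+g_j)$. At most $C\sqrt\delta K$ indices have $g_j>\sqrt\delta K$, and they contribute $o(K^2)$ to $\sum_jm(\theta_j)$.

For the other indices, $|m(\theta_j)-K|$ is at most
$$D_j=\sup\{|m(\theta)-K|:\ \theta\in\mathcal C_j,\ \mathbf 1\cdot\theta\ge\mathrm{val}(\mathcal C_j)-\sqrt\delta K\}.$$
On $\mathcal G$, the vectors in this supremum lie in $B_{CK}$, so $D_j\le CK$. By Lemma 5, shrinking them by a factor $1+o(1)$ puts them in $\mathcal C$, with gap $o(K)$. Lemma 6 gives $D_j=o_P(K)$. The $D_j$ are identically distributed, so $\mathbb E[1_{\mathcal G}\sum_jD_j]=o(K^2)$.

Hence $\sum_jm(\theta_j)=K^2+o_P(K^2)$. Also $\sum_j\mathbf 1\cdot\theta_j\ge-C\delta K^2$. Now apply (6). ∎

### A.4 Proof of Theorem 3

We analyze Steps 1–3 of Definition 2. Once their error is known to be $(\kappa+o_P(1))K^2/n$, Theorem 2 and $1+\kappa<2$ show that the safeguard is used with vanishing probability.

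**The first stage.** We have $n_0/K^2\to\infty$ and $n_1/n\to1$. Let $A$ have columns $p(\tilde v_j)$, and let $\bar p=(K+1)p(\bar X)$. After relabeling the vertices, Lemmas 1–3 give $\|A-I\|_F=o_P(1)$. Also $\mathbb E|\bar p-\mathbf 1|^2\le(K+1)/n_0=o(1/K)$. We may therefore condition on a first stage with
$$\|A-I\|_F\le\eta,\qquad|\bar p-\mathbf 1|\le\eta/\sqrt K,$$
where $\eta\to0$ is deterministic. Call $j$ *regular* if $|p(\tilde v_j)-e_j|^2\le\eta/K$. At most $\eta K$ indices are not regular. From now on $n$, $\mathcal C_j$, $H_j$ and $\mathcal G$ refer to the second part of the sample.

**Coordinates on $\mathcal H_j$.** Fix $j$, and put $a=p(\tilde v_j)$ and $\alpha=a_{-j}/a_j$. The affine functions with $h(\tilde v_j)=1$ are parametrized affinely by $\vartheta\in\mathbb R^K$ through
$$a_jh=(1+\alpha\cdot\vartheta/n)\,p_j-\vartheta\cdot p_{-j}/n .$$
The set $\mathcal H_j$ becomes a convex set $\mathcal D$ with $0$ in its interior. The normalized weight becomes $\nu\propto e^L1_{\mathcal D}$, where
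$$L(\vartheta)=(\bar p_{-j}-\bar p_j\alpha)\cdot\vartheta/a_j=\mathbf 1\cdot\vartheta+\Delta(\vartheta),\qquad\Delta(\vartheta)=\beta_0\mathbf 1\cdot\vartheta+\beta\cdot\vartheta .$$
Here $\beta_0=1/a_j-1$, and $|\beta_0|+|\beta|\le C(|a-e_j|+|\bar p-\mathbf 1|)$.

Put $\theta=\vartheta/(1+\alpha\cdot\vartheta/n)$. On any ball of radius $O(K)$ the following hold:

- $\{h\ge0\}=H_j(\theta)$, so $\vartheta\in\mathcal D$ if and only if $\theta\in\mathcal C_j$;
- $\|\theta-\vartheta\|=O(K^2/n)=o(1)$;
- the Jacobian of $\vartheta\mapsto\theta$ is $(1+\alpha\cdot\vartheta/n)^{-K-1}=1+o(1)$.

**A bound for all facets.** Work on $\mathcal G$. If $\vartheta\in\mathcal D$ and $\|\vartheta\|=2C_0K$, then $\|\theta\|>\rho_j$, so $\mathbf 1\cdot\vartheta\le-c_0\|\vartheta\|$. By convexity this extends to all $\vartheta\in\mathcal D$ of larger norm. Since $|\Delta(\vartheta)|\le C\eta\|\vartheta\|$, we get $L\le CK-c_0\|\vartheta\|/2$ on $\mathcal D$.

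By Lemma 4(a), $\nu$ is well defined, has second moment $O(K^2)$, and has mass $o(1)$ outside $B_{R/2}$ for a suitable $R=CK$. Thus $\{\bar h_j\ge0\}=H_j(\hat\theta_j)$ with $\|\hat\theta_j\|\le CK$, for every $j$.

**Regular facets.** Conditioned on $\theta\in B_R$, the law of $\theta$ under $\nu$ has density proportional to $(1+o(1))e^{\Delta(\theta)}$ with respect to $\pi_j^R$. For regular $j$, Lemma 7(a) gives $\mathbb E\langle\Delta^2\rangle\le C\eta$. By Lemma 5, $\Delta$ then tends to $0$ in $\pi_j^R$-probability.

The law of $\Delta$ under $\pi_j^R$ is log-concave. So (T1) and the Paley–Zygmund inequality give $\int\Delta^2d\pi_j^R=o_P(1)$. The exponential tail in (T1) then gives $\int|e^\Delta-1|\,d\pi_j^R=o_P(1)$.

The conditioned law of $\theta$ is therefore within total variation $o_P(1)$ of $\pi$. Both have second moments $O_P(K^2)$, so $\|\hat\theta_j-b\|=o_P(K)$. Lemma 7(b) yields
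$$m(\hat\theta_j)/K\to\kappa,\qquad\mathbf 1\cdot\hat\theta_j/K\to0$$
in probability, uniformly over regular $j$ and over the first stages considered. On $\mathcal G$ these ratios are bounded for all $j$, so their averages over $j$ have the same limits. Equation (6) completes the proof. ∎

### A.5 Proof of Theorem 4

**Splitting the loss among the facets.** Let $\hat f$ be the density of the absolutely continuous part of $\hat P$. For a simplex $\mathcal S$ with ordered vertices, let $X_{\mathcal S}(z)$ be the point whose barycentric coordinates in $\mathcal S$ are $z/(\mathbf 1\cdot z)$. Integrating out $\mathbf 1\cdot z$ shows that, for $\phi\ge0$,
$$\frac1{\mathrm{Vol}(\mathcal S)}\int_{\mathbb R^K}\phi=\int_{\mathbf 1\cdot z>0}\phi(X_{\mathcal S}(z))\,e^{-\mathbf 1\cdot z}dz .$$
Fix $\eta>0$, take $T$ from Lemma 7(c), and put $t=TK/n$. The sets $A_j=\{|z_j|\le t,\ z_k>t\text{ for all }k\ne j\}$ are disjoint and lie in $\{\mathbf 1\cdot z>0\}$. Define
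$$L_j(\mathcal S)=n\int_{A_j}\Big|\min\{\mathrm{Vol}(\mathcal S)\hat f(X_{\mathcal S}(z)),1\}-1\{z_j\ge0\}\Big|\,e^{-\mathbf 1\cdot z}dz .$$
Truncating $\hat f$ at $1/V_T$ cannot increase its $L^1$ error, so
$$2n\,\mathcal D_{\rm TV}(\mathcal S_T,\hat P)\ge\sum_jL_j(\mathcal S_T).\tag{7}$$

**Resampling one facet.** Fix $j$. Draw $\mathcal S'$ as a conditionally independent copy of $\mathcal S_T$, given the data, $\hat P$, the vertex $v_j$ and the directions of the edges at $v_j$. Exchanging $\mathcal S_T$ and $\mathcal S'$ preserves the joint law. In particular, $L_j(\mathcal S_T)$ and $L_j(\mathcal S')$ have the same law.

Write the new vertices as $v_k'=v_j+(v_k-v_j)/u_k$, with $u_k=1+\theta_k/n>0$. The barycentric coordinates in $\mathcal S'$ are $u_kp_k$ for $k\ne j$, and $p_j-\theta\cdot p_{-j}/n$. Its volume is $V_T/\prod_ku_k$. By Bayes' rule in polar coordinates around $v_j$, the density of $\theta$ given $\mathcal S_T$, the data and $\hat P$ is proportional to
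$$1_{\mathcal C_j}(\theta)\prod_{k\ne j}u_k^{\,n-K-1}e^{-|v_k'|^2/2}.\tag{8}$$

We first localize $\theta$. Let $\theta_k'=n(1/u_k-1)$, which is the tilt of $\mathcal S_T$ relative to $\mathcal S'$. With probability tending to $1$, $\mathcal G$ holds relative to both simplices. If $\prod_ku_k\ge1$, then $\mathbf 1\cdot\theta\ge0$, so $\|\theta\|\le C_0K$. Otherwise the same argument gives $\|\theta'\|\le C_0K$. Whenever either norm is $O(K)$, we have $\sum_k|\theta_k+\theta_k'|=O(K^2/n)$. Hence $\theta\in B_R$ with probability tending to $1$, for $R=CK$.

Uniformly on $B_R$,
$$(n-K-1)\sum_k\log u_k=\mathbf 1\cdot\theta+O(K^2/n).$$
Write $v_k\cdot(v_k-v_j)=K+\chi_k$. Then $\mathbb E\chi_k^2=3K$, so $|\chi|=O_P(K)$. Since $v_k'=v_k+\theta_k'(v_k-v_j)/n$, we also have, uniformly on $B_R$,
$$\sum_k\frac{|v_k'|^2-|v_k|^2}2=\frac{K\,\mathbf 1\cdot\theta'+\chi\cdot\theta'}n+\sum_k\frac{\theta_k'^2|v_k-v_j|^2}{2n^2}=o_P(1).$$
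So the law (8) is within total variation $o_P(1)$ of $\pi_j^R$, and hence of $\pi$.

**The loss at the resampled facet.** Express $L_j(\mathcal S')$ in the coordinates $z$ of $\mathcal S_T$, with $x=z_{-j}$ and $y=nz_j$. This change of variables preserves $\mathbf 1\cdot z$, and gives
$$L_j(\mathcal S')=\Big(\prod_ku_k\Big)\int_{\min_ku_kx_k>t}\mu(dx)\int_{|y-\theta\cdot x|\le TK}\Big|\min\{\mathrm{Vol}(\mathcal S')\hat f(X_{\mathcal S_T}(z)),1\}-1\{y\ge\theta\cdot x\}\Big|e^{-y/n}dy .$$
Let $q(x,y)=\min\{V_T\hat f(X_{\mathcal S_T}(z)),1\}$, with $q=0$ where $\mathbf 1\cdot z\le0$. This function does not depend on $\theta$. For $\theta\in B_R$ we have three estimates:

- $\prod_ku_k=V_T/\mathrm{Vol}(\mathcal S')=1+o(1)$;
- the excluded set of $x$ has $\mu$-measure at most $2Kt=o(1)$;
- $e^{-y/n}\ge1-(|\theta\cdot x|+TK)/n$ on the range of integration.

The inner range has length $2TK$, so $L_j(\mathcal S')\ge\ell_T(q,\theta)-o(K)$.

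Lemma 7(c) now gives $\mathbb P\{L_j(\mathcal S_T)\le(2\kappa-2\eta)K\}\to0$, uniformly in $j$ and in the estimator. By Markov's inequality, the fraction of such indices $j$ tends to $0$ in probability. Since $L_j\ge0$ and $\eta$ is arbitrary, (7) proves the theorem. ∎

## Appendix B: Proofs of Lemmas and Corollaries

### Proof of Corollary 1

For each fixed $a>0$, the choice $n\sim aK^2/\epsilon$ satisfies (2). Theorem 3 gives success for $a>\kappa$, and Theorem 4 gives failure on some simplex for $a<\kappa$. Smaller sample sizes also fail, because an estimator may discard data. The statement on MLE follows from Theorem 2.

Theorem 1 makes $\frac n{K^2}\mathcal D_{\rm TV}(\mathcal S_T,\hat{\mathcal S})$ uniformly integrable. The claim on the expected error then follows from Theorems 3 and 4. ∎

### Proof of Lemma 1

Fix a nonempty index set $I$ and numbers $r_j>0$, $j\in I$, whose sum $r$ satisfies $C|I|K\le r\le n$. Put $t_j=c_0r_j/n$. Consider the disjoint sets
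$$A_j=\{z\ge0:\ z_j\le t_j,\ z_k>t_k\text{ for }k\in I\setminus\{j\}\},\qquad A=\bigcup_{j\in I}A_j .$$
Suppose $\rho_j>r_j$ for all $j\in I$, and choose vectors $\theta_j$ that witness this. Then
$$\bigcup_{j\in I}A_j\cap\{\theta_j\cdot z_{-j}>c_0\|\theta_j\|\}$$
contains no sample point. By (3), its probability is at least
$$\sum_j(1-e^{-t_j})\Big(2c_0-\sum_kt_k\Big)\ge\frac{c_0}2\sum_jt_j\ge\frac{c_0}2\,\mathbb P(A).$$
The $A_j$ are fixed and disjoint, so such unions form a class of VC dimension at most $|I|(K+1)$. Also $\mathbb P(A)\ge cr/n$. By Chernoff's bound, $A$ receives at least $cr$ points except with probability $e^{-cr}$. Applying (T4) inside $A$ gives
$$\mathbb P(\rho_j>r_j\text{ for all }j\in I)\le2e^{-cr}.$$

Taking $I=\{j\}$ proves the first claim. If $\sum_j\rho_j>r\ge CK^2$, there are integers $r_j\ge0$ with sum $\lfloor r/2\rfloor$ such that $\rho_j>r_j$ whenever $r_j>0$. There are at most $(r+1)^{K+1}$ choices. This factor is absorbed in the exponent because $r\ge CK^2$. ∎

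### Proof of Lemma 2

Let $B$ be the matrix with zero diagonal whose $j$th row $B_j$ has off-diagonal part $\theta_j/n$. Then $\|B\|_F\le\sum_j|B_j|\le\omega$. Put $d=(I-B^\top)^{-1}\mathbf 1$. The identity $d-\mathbf 1=\sum_jd_jB_j$ gives $|d-\mathbf 1|\le2\omega$.

The matrix $W=\mathrm{diag}(d)(I-B)$ satisfies $\mathbf 1^\top W=\mathbf 1^\top$ and $\|W-I\|_F\le C\omega$, and $\mathcal S=\{Wp\ge0\}$. So $\mathcal S$ is a simplex with $A=W^{-1}$ and $V_T/\mathrm{Vol}(\mathcal S)=\det W$. Since $\mathrm{tr}B=0$, we have $\log\det(I-B)=O(\omega^2)$. Furthermore,
$$\sum_j\log d_j=\mathbf 1\cdot(d-\mathbf 1)+O(\omega^2)=\sum_jd_j\,\mathbf 1\cdot B_j+O(\omega^2)=\sum_j\mathbf 1\cdot B_j+O(\omega^2).$$
This proves (5).

Let $P$ be the probability that a uniform point of $\mathcal S_T$ misses $\mathcal S$. With $Y_j=(B_j\cdot z)_+$, which is independent of $z_j$,
$$P\le\sum_j\mathbb P(z_j<Y_j)\le\sum_j\mathbb EY_j=\sum_jm(\theta_j)/n .$$
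For the reverse bound, put $\omega_j=\|\theta_j\|/n$ and $t_j=\omega^{-1/3}\omega_j$. The events $\{z_j<\min(Y_j,t_j),\ z_k>t_k\text{ for all }k\ne j\}$ are disjoint. Since $\mathbb EY_j^2\le\omega_j^2$, the $j$th event has probability at least
$$e^{-t_j}\Big(\mathbb EY_j-\omega^{1/3}\omega_j-t_j\sum_kt_k\Big)=\mathbb EY_j-O(\omega^{1/3}\omega_j).$$
Thus $P=\sum_jm(\theta_j)/n+O(\omega^{4/3})$. Finally, $\mathcal D_{\rm TV}=1-(1-P)\min\{1,V_T/\mathrm{Vol}(\mathcal S)\}$, which together with (5) gives (6). ∎

### Proof of Lemma 3

Put $\eta=c_0/4$. Say that $w\in\mathbb R^{K+1}$ is *near* $k$ if $w\cdot p$ is a positive multiple of $p_k-\theta\cdot p_{-k}/n$ for some $\|\theta\|\le\eta n$.

*Claim.* For a universal $\delta_0>0$, every unit vector $w$ with $\mathbb P(w\cdot z<0)\le\delta_0$ and $\mathbf 1\cdot w\le1+\delta_0$ is near some $k$.

Suppose not, and take counterexamples, in any dimensions, with $\delta_0\to0$. The variables $w\cdot z$ are log-concave with variance $1$. Their means are bounded above by assumption and below by Chebyshev's inequality. By (T1), a subsequence converges with all moments to a log-concave $Y\ge0$ of variance $1$ and mean at most $1$.

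The survival function $G$ of $Y$ is log-concave with $G(0)=1$, so $G(s+t)\le G(s)G(t)$ for $s,t\ge0$. Integrating gives $\mathbb EY^2\le2(\mathbb EY)^2$, that is, $\mathbb EY\ge1$. Equality must hold throughout, so $Y$ is standard exponential.

Comparing first and third cumulants gives $\mathbf 1\cdot w\to1$ and $\sum_kw_k^3\to1$. Since $|w|=1$, one coordinate tends to $1$. The remaining coordinates have sum and Euclidean norm tending to $0$. This contradiction proves the claim.

Let $Wp$ be the barycentric coordinates in the given simplex, and let $w_j$ be the rows of $W$. Then $\sum_j\mathbf 1\cdot w_j=K+1$ and $|\det W|\ge1$. By the claim, each $\mathbf 1\cdot w_j$ is positive. Let $h_j\le|w_j|$ be the distance from $w_j$ to the span of the earlier rows. The AM–GM inequality gives $\prod_j\mathbf 1\cdot w_j\le1\le\prod_jh_j$. Hence $G_j=\log(\mathbf 1\cdot w_j/h_j)$ satisfies $\sum_jG_j\le0$. There are three cases.

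- If $w_j$ is near no $k$, then $G_j\ge\log(1+\delta_0)$.
- If $w_j$ and an earlier row are near the same $k$, then $G_j\ge\log\frac{1-\eta}{2\eta}\ge1$.
- If $w_j$ is the first row near $k$, with tilt $\theta\in\mathcal C_k$, then by (4)
$$G_j\ge\log\frac{1-\mathbf 1\cdot\theta/n}{\sqrt{1+|\theta|^2/n^2}}\ge-\frac{\mathbf 1\cdot\theta}n-\frac{\|\theta\|^2}{n^2}\ge\frac{c_0\|\theta\|/2-2\rho_k}n .$$

The rows of the third kind contribute at least $-2\sum_k\rho_k/n$ in total. For small $c$, the first two cases therefore cannot occur. Each $k$ then has exactly one row near it, and summing gives $\sum_k\|\theta_k\|\le(4/c_0)\sum_k\rho_k$. ∎

### Proof of Lemma 4

(a) Since $\mathcal D/2\subseteq\mathcal D$, we have $\int_{\mathcal D}e^{L/2}=2^K\int_{\mathcal D/2}e^L\le2^K\int_{\mathcal D}e^L$. So $\int e^{-L/2}d\nu\le2^K$. Now use $a\|\theta\|\le A-L$.

(b) If $\rho(\mathcal C)>r$, then by (3) the $x$-coordinates of the points with $y\le c_0r$ miss a halfspace of $\mu$-measure at least $2c_0$. Chernoff's bound and (T4) give $\mathbb P(\rho(\mathcal C)>r)\le2e^{-cr}$ for all $r\ge CK$. By (4) and part (a), $\langle e^{c_0\|\theta\|/2}\rangle\le2^Ke^{\rho(\mathcal C)}$. The claims follow. ∎

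### Proof of Lemma 5

Order the pairs $(x_i,y_i)=(z_{i,-j},nz_{ij})$ by height. The $x_i$ are i.i.d. with law $\mu$ and independent of the heights. The spacings $y_i-y_{i-1}$ are independent exponentials with means $n/(n-i+1)$. The ordered points $(x_i,\Gamma_i)$ of $\Pi$ have the same description with means $1$.

Use the same $x_i$ for both, and let $N=\lceil K^{6/5}\rceil$. The laws of the first $N$ spacings have Kullback–Leibler divergence $O(N^3/n^2)=o(1)$, so they can be coupled to agree with probability tending to $1$. Couple the later spacings by scaling. On the event of agreement,
$$y_i=\Gamma_i\quad(i\le N),\qquad\Gamma_i\le y_i\le\frac n{n-i+1}\Gamma_i\quad(i\le n).$$
Thus $\mathcal C\subseteq\mathcal C_j\subseteq\mathcal C^N$, where $\mathcal C^N$ is defined by the first $N$ points of $\Pi$.

Let $\nu\propto e^{\mathbf 1\cdot\theta}$ on $\mathcal C^N\cap B_R$. Conditioning on the first $N$ points and using (T1),
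$$\mathbb E\nu(\mathcal C^c)\le\mathbb P(\Gamma_N<N/2)+\sup_{\theta\in B_R}\int_{N/2}^\infty\mu\{\theta\cdot x>y\}\,dy\to0 .$$
Both $\pi_j^R$ and $\pi(\cdot\mid B_R)$ are therefore obtained by conditioning $\nu$ on a set of mass $1-o_P(1)$. With Lemma 4(b), this proves the total-variation claim.

For $i\le K^{7/4}$ we have $y_i\le(1+o(1))\Gamma_i$. With probability tending to $1$, all later points of $\Pi$ have height above $K^{7/4}/2$. The expected number of points above that height whose constraint cuts $B_R$ is at most $\mathbb E(R|x|-K^{7/4}/2)_+$. This tends to $0$, since $|x|\le\sqrt K\max_kx_k$. The last inclusion follows. ∎

### Proof of Lemma 6

**Step 1: the maximizer.** By (4) and general position, the maximizer $\hat\theta$ of $\mathbf 1\cdot\theta$ over $\mathcal C$ almost surely exists and is unique. It has exactly $K$ active constraints, and their $x$-vectors generate a cone containing $\mathbf 1$. Let $M$ have these vectors as rows, in random order.

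By (T5) and the substitution $y=M\theta$, the pair $(M,\hat\theta)$ has density
$$\frac{|\det M|}{K!}\,e^{-m(\theta)}\,1\{\mathbf 1\in\mathrm{cone}(M),\ M\theta\ge0\}\tag{9}$$
with respect to $\mu^K(dM)\,d\theta$. Given this pair, the other points form a Poisson process on $\{y>(\hat\theta\cdot x)_+\}$. For fixed $M$ the support in $\theta$ is a cone, and $m$ is homogeneous. So $m(\hat\theta)$ has the Gamma$(K)$ law and equals $K+o_P(K)$. It remains to show that all near-maximizers are within $o_P(K)$ of $\hat\theta$.

On the support of (9) we have $\mathbf 1\cdot\theta\ge0$, so $m(\theta)\ge c|\theta|$. The density of $M$ is thus at most $(C/\sqrt K)^K|\det M|$. Under $\mu^K$ we have $\mathbb E(\det M)^2=K!\det\mathbb Exx^\top=(K+1)!$. By Cauchy–Schwarz, for every set $\mathcal E$,
$$\mathbb P(M\in\mathcal E)\le C^K\mu^K(\mathcal E)^{1/2}.\tag{10}$$

**Step 2: few rows cannot approximate $\mathbf 1$.** Fix $\beta\in(0,\frac12)$. We show that for some $\tau=\tau(\beta)\in(0,1)$, with probability tending to $1$, any set of at most $(1-\beta)K$ rows spans a subspace at distance more than $\tau$ from $\mathbf 1$.

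Work first under $\mu^K$, with a fixed set of rows and their span $E$. Let $u$ lie in the cube $|u_k|\le1/(2\sqrt K)$. Multiplying column $k$ by $1+u_k$, for all $k$, gives a law whose density with respect to $\mu^K$ has second moment $\prod_k(1-u_k^2)^{-K}\le C^K$. Hence
$$\mu^K\{\mathrm{dist}(\mathbf 1,E)\le\tau\}^2\le C^K\mu^K\{\mathrm{dist}(\mathbf 1+u,E)\le2\tau\}.$$
Average over $u$ uniform in the cube. Its density is at most $C^K$ times that of $N(0,I/K)$. If $E$ has codimension $k\ge\beta K$, the average is at most $C^K(C\tau\sqrt{K/k})^k\le C^K\tau^{\beta K}$. A union bound over at most $2^K$ sets of rows, followed by (10), proves the statement for small $\tau$.

**Step 3: small Gaussian width.** By (4), with probability tending to $1$ all near-maximizers lie in $\hat\theta+\mathcal T$, where
$$\mathcal T=\{v:\ Mv\le0,\ \mathbf 1\cdot v\ge-\eta K,\ |v|\le CK\}.$$
Let $g$ be standard Gaussian and $w=\mathbb E_g\sup_{v\in\mathcal T}g\cdot v$. We claim that $w=o_P(K^{3/2})$.

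Work on the event of Step 2, and suppose $|g|\le2\sqrt K$. Put $a=\tau/(2\sqrt K)$. Decompose $\mathbf 1+ag=P+Q$ into its mutually orthogonal projections on $\{Mv\le0\}$ and on the polar cone, $\mathrm{cone}(M)$. Projection is a contraction, so $|Q-\mathbf 1|\le\tau$. Therefore $Q$ has positive coefficients on more than $(1-\beta)K$ rows, and $P$ is orthogonal to those rows.

So $P$ lies in one of at most $(e/\beta)^{\beta K}$ subspaces of dimension at most $\beta K$, all determined by $M$. Let $\Lambda$ be the largest norm of a projection of $g$ on one of them. Gaussian concentration gives $\mathbb E\Lambda\le C\sqrt{\beta\log(e/\beta)K}$.

Since $\mathbf 1\cdot P\le0$, we have $|P|^2\le a\,g\cdot P$, so $|P|\le a\Lambda$. For $v\in\mathcal T$ we have $(\mathbf 1+ag)\cdot v\le P\cdot v$, so $g\cdot v\le\eta K/a+CK\Lambda$. The event $|g|>2\sqrt K$ contributes $o(K^{3/2})$ to $w$. Letting $K\to\infty$ and then $\beta\to0$ proves the claim.

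**Step 4: the value is of order $K$.** Urysohn's inequality [17] bounds the volume radius of $\mathcal T$ by $w/\mathbb E|g|$, so $\mathrm{Vol}(\mathcal T)\le(Cw/K)^K$. If $\mathrm{val}(\mathcal C)\le\eta K$ and $\rho(\mathcal C)\le CK$, then $-\hat\theta\in\mathcal T$. By (9), for a small constant $\delta$,
$$\mathbb P(-\hat\theta\in\mathcal T,\ w\le\delta K^{3/2})\le\frac{\sqrt{(K+1)!}}{K!}(C\delta\sqrt K)^K\to0 .$$
This holds for every sequence $\eta\to0$, so $K/\mathrm{val}(\mathcal C)=O_P(1)$.

**Step 5: the remaining points.** Condition on $(M,\hat\theta)$, and put $\phi_v(x)=((\hat\theta+v)\cdot x-(\hat\theta\cdot x)_+)_+$. Fix $\delta\in(0,1)$ and $N=\lceil\delta K\rceil$. Take the $N$ remaining points with the smallest values of $y-(\hat\theta\cdot x)_+$. Their $x$-coordinates are i.i.d. with law $\mu$. With probability tending to $1$ those values are at most $2\delta K$, and then $\phi_v(x_i)\le2\delta K$ whenever $\hat\theta+v\in\mathcal C$.

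Each $\phi_v(x_i)$ is a $1$-Lipschitz function of $v\cdot x_i$. Symmetrization and the contraction principle [22, Chapter 4] give, with independent signs $\varepsilon_i$,
$$\mathbb E\sup_{v\in\mathcal T}\Big[\mathbb E_\mu\phi_v-\frac1N\sum_i\phi_v(x_i)\Big]\le\frac2N\,\mathbb E\sup_{v\in\mathcal T}\sum_i\varepsilon_i\,v\cdot x_i\le2\eta K+\frac2N\,\mathbb E\sup_{v\in\mathcal T}v\cdot\sum_i(x_i-x_i').$$
Here the $x_i'$ are independent copies. The last step uses $|\mathbf 1\cdot v|\le\eta K$ and Jensen's inequality.

The coordinates of $\sum_i(x_i-x_i')$ are distributed as $\sqrt{2G_k}\,g_k$, with independent Gamma$(N)$ variables $G_k$. By contraction, the last expectation is at most $w\,\mathbb E\max_k\sqrt{2G_k}\le C\sqrt Kw$. The whole bound is therefore $o_P(K)$. The supremum on the left is nonnegative, so Markov's inequality applies. Since $\delta$ is arbitrary, $\mathbb E_\mu(\theta\cdot x-(\hat\theta\cdot x)_+)_+=o_P(K)$ uniformly over near-maximizers $\theta$.

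**Step 6: conclusion.** It now suffices to consider deterministic sequences $\theta,\hat\theta\in B_{CK}$ with
$$\liminf\mathbf 1\cdot\hat\theta/K>0,\qquad\mathbf 1\cdot(\theta-\hat\theta)=o(K),\qquad\mathbb E_\mu(\theta\cdot x-(\hat\theta\cdot x)_+)_+=o(K).$$
By (T1), any subsequential limit $(Y,\hat Y)$ of $(\theta\cdot x,\hat\theta\cdot x)/K$ is log-concave, with $\mathbb EY=\mathbb E\hat Y>0$ and $Y\le\hat Y_+$. Its mean lies in the relative interior of its support. Near the mean $\hat Y>0$, so the linear function $Y-\hat Y$ is nonpositive there. It vanishes at the mean, and hence on the whole support. Convergence of second moments gives $\|\theta-\hat\theta\|=o(K)$. ∎

### Proof of Lemma 7

Let $\xi=\theta-b$, with law $\pi^\circ$ and covariance $\Sigma$ under $\pi$. Put
$$\lambda=\|\Sigma\|_{\rm op},\qquad s=\langle|\xi|\rangle,\qquad\sigma_x^2=\langle(\xi\cdot x)^2\rangle,\qquad F_x(t)=\pi\{\xi\cdot x\le t\}.$$
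In this proof $x\sim\mu$ is independent of $\Pi$, and $\mathbb E$ averages over both. Lemma 4(b) gives $\mathbb E\,\mathrm{tr}\Sigma+\mathbb E\sigma_x^2\le CK^2$, and (T3) gives $\langle(\mathbf 1\cdot\xi)^2\rangle\le K$.

**Step 1: a resampling identity.** Let $\tau_\theta(x,y)=(x,y-\theta\cdot x)$. Applying this shear to a configuration translates $\mathcal C$ and $\pi$ by $-\theta$, and multiplies $Z$ by $e^{-\mathbf 1\cdot\theta}$. For fixed $\theta$ and $g\ge0$,
$$e^{\mathbf 1\cdot\theta}\,\mathbb E[g(\Pi)1\{\theta\in\mathcal C\}]=\mathbb E[g(\tau_{-\theta}\Pi)1\{-\theta\in\mathcal C\}].$$
Indeed, both sides equal $e^{-m(-\theta)}$ times the mean of $g$ under the Poisson process on $\{y\ge(\theta\cdot x)_+\}$. Take $g=f/Z$ and integrate over $\theta$. This gives $\mathbb Ef(\Pi)=\mathbb E\langle f(\tau_\theta\Pi)\rangle$. Hence, for every shear-invariant statistic $U$,
$$(U,-b)\ \text{ has the same law as }\ (U,\xi).\tag{11}$$
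In particular, given $\pi^\circ$, the vector $-b$ has law $\pi^\circ$. So for $\psi\ge0$ depending on $\pi^\circ$, $x$ and $t$,
$$\mathbb E\int_0^\infty\psi(y-b\cdot x)\,dy=\mathbb E\int_{\mathbb R}F_x(t)\psi(t)\,dt.\tag{12}$$

By (11), $\mathbb E\langle(\mathbf 1\cdot\theta)^2\rangle\le2K$. The matrix $\mathbb E\langle\theta\theta^\top\rangle$ is invariant under coordinate permutations and has trace at most $CK^2$. Its eigenvalue on $\mathbf 1$ is thus at most $2$, and its eigenvalue on $\mathbf 1^\perp$ is at most $CK$. This proves (a).

**Step 2: no direction dominates.** Add to $\Pi$ an independent process $\Pi_h$ of intensity $h\,\mu(dx)dy$, with $0<h<1$. Let $b_h$ be the mean of the density proportional to $e^{(1+h)\mathbf 1\cdot\theta}$ on the new feasible set. Rescaling $y$ shows that $b_h$ has the law of $b/(1+h)$.

Step 1 applies equally to the pair $(\Pi,\Pi_h)$, sheared together, with this density. The statistic $b-b_h$ is shear-invariant, so (11) gives $\mathbb E[b_h\mid b-b_h]=0$. Hence
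$$\mathbb E|b-b_h|^2=\mathbb E|b|^2-\mathbb E|b_h|^2\le ChK^2 .$$

Fix $L>0$. With probability $hLe^{-hL}$, $\Pi_h$ has exactly one point $(x,y)$ with $y\le L$, and then $y$ is uniform on $[0,L]$. As $h\to0$, the points of $\Pi_h$ above height $L$ cut any fixed ball with vanishing probability. By (4) and dominated convergence, $b_h$ then tends in probability to the mean of $\pi$ conditioned on $\{\theta\cdot x\le y\}$.

Divide by $h$, apply Fatou's lemma, let $L\to\infty$, and use (12). With $Q_x(t)=\langle\xi\,1\{\xi\cdot x\le t\}\rangle$, this gives
$$\mathbb E\int|Q_x(t)|^2dt\le\mathbb E\int_{F_x>0}\frac{|Q_x(t)|^2}{F_x(t)}\,dt\le CK^2 .$$

Write $[u]_r$ for $u$ clipped to $[-r,r]$. Then $\int_{-r}^rQ_x=-\langle\xi\,[\xi\cdot x]_r\rangle$. For $r=C\sigma_x\log K$, (T1) and Cauchy–Schwarz give
$$|\Sigma x|\le\Big(2r\int|Q_x|^2\Big)^{1/2}+\frac{\sigma_x\sqrt{\mathrm{tr}\Sigma}}K .$$
Projecting on the top eigenvector and using (T1) gives $\mathbb E_\mu|\Sigma x|\ge c\lambda$. Therefore $\mathbb E\lambda\le CK^{3/2}\sqrt{\log K}$.

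The norm $\|\theta\|$ is the Euclidean norm of $(\theta,\mathbf 1\cdot\theta)$, whose covariance has norm at most $2(\lambda+K)$. By (T2), every $f$ that is $1$-Lipschitz for $\|\cdot\|$ satisfies
$$\mathrm{Var}_\pi f\le\gamma^2\triangleq C(\lambda+K)\log K,\qquad\text{where }\ \mathbb E\gamma^2=o(K^2).\tag{13}$$

**Step 3: Gaussian marginals.** Let $\xi,\xi'$ be independent draws from $\pi^\circ$. We have $\langle(\xi\cdot\xi')^2\rangle\le\lambda\,\mathrm{tr}\Sigma$ and, by (T1), $\sum_k\langle|\xi_k|^3\rangle\le C\sqrt\lambda\,\mathrm{tr}\Sigma$. Together with (13), this gives
$$|\xi|=s+o_P(K),\quad\mathbf 1\cdot\xi=o_P(K),\quad\xi\cdot\xi'=o_P(K^2),\quad\sum_k|\xi_k|^3=o_P(K^3).\tag{14}$$
Taylor expansion in each coordinate gives
$$\big|\mathbb E_\mu e^{ia\cdot x}-e^{-|a|^2/2}\big|\le|\mathbf 1\cdot a|+C\sum_k|a_k|^3.\tag{15}$$
Fix $u\in\mathbb R$. Expanding the square and applying (15) with $a=u\xi/K$ and $a=u(\xi-\xi')/K$, we obtain
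$$\mathbb E\big|\langle e^{iu\,\xi\cdot x/K}\rangle-e^{-u^2s^2/(2K^2)}\big|^2\to0 .$$

The $L^2(e^{-u^2}du)$ distance between characteristic functions metrizes weak convergence, and $\sigma_x/K$ and $s/K$ are tight. Let $\Psi$ be any functional that is continuous, and hence uniformly continuous, on the compact sets of (T1). Then
$$\Psi\big(F_x(K\,\cdot)\big)-\Psi\big(N(0,s^2/K^2)\big)=o_P(1).\tag{16}$$

By the tail bound in (T1), the functional $\mathcal J(F)=-\int F\log F$ is of this kind, and $\mathcal J(F_x)\le C\sigma_x$. It is homogeneous under scaling and equals $J$ at $\Phi$. The second moment bounds give uniform integrability, so
$$\mathbb E|\mathcal J(F_x)-Js|=o(K).\tag{17}$$

**Step 4: $s=K/J+o_P(K)$.** Apply the divergence theorem to the field $\theta e^{\mathbf 1\cdot\theta}$ on $\mathcal C$. By (4) there is no boundary term at infinity. The flux through the face $\{\theta\cdot x=y\}$ is $y/|x|$ times the integral of $e^{\mathbf 1\cdot\theta}$ over that face. Dividing by $Z$,
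$$K+\mathbf 1\cdot b=\sum_{(x,y)\in\Pi}y\,(\log G^-_x)'(y).$$
Here $G_x^-$ is the distribution function of $\theta\cdot x$ under the measure $\pi$ built from $\Pi\setminus\{(x,y)\}$.

Multiply by $g(s)=[Js/K-1]_1$ and take expectations. By (11), $\mathbb E[g(s)\,\mathbf 1\cdot b]=0$. Put $G_x(y)=F_x(y-b\cdot x)$, and let $s_{x,y}$ be the value of $s$ for $\pi$ conditioned on $\{\theta\cdot x\le y\}$. By (T5),
$$K\,\mathbb Eg(s)=\mathbb E\int_0^\infty g(s_{x,y})\,y\,(\log G_x)'(y)\,dy.\tag{18}$$
For $\delta\in(0,1]$, Tonelli's theorem gives
$$\int_0^\infty1\{G_x\le\delta\}\,y\,(\log G_x)'\,dy=\int_0^\infty\log_+(\delta/G_x)\,dy .$$
By (12), the conditional mean of this quantity given $(\pi^\circ,x)$ is $\int F_x\log_+(\delta/F_x)$. For $\delta=1$ this is $\mathcal J(F_x)$, which also shows that (18) converges absolutely. For $\delta\le\frac12$ it is at most $\int\sqrt{\delta F_x}\,1\{F_x\le\frac12\}\le C\sqrt\delta\,\sigma_x$.

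By (13), conditioning $\pi$ on an event of probability above $\delta$ moves the mean of any $1$-Lipschitz function by at most $\gamma/\sqrt\delta$. Apply this to linear functions and to $|\theta-b|$. It gives $|s_{x,y}-s|\le2\gamma/\sqrt\delta$ whenever $G_x(y)>\delta$. Replacing $g(s_{x,y})$ by $g(s)$ in (18) therefore changes the right side by at most
$$C\sqrt\delta\,\mathbb E\sigma_x+\frac{C\,\mathbb E[\gamma\sigma_x]}{K\sqrt\delta}\le C\sqrt\delta\,K+\frac{o(K)}{\sqrt\delta}.$$
Let $K\to\infty$ and then $\delta\to0$, and use (17). We obtain $\mathbb E[g(s)(Js/K-1)]\to0$. The integrand equals $\min\{|Js/K-1|,|Js/K-1|^2\}$, so $s/K\to1/J$ in probability.

**Step 5: conclusion.** By (11), $-b$ has the same unconditional law as $\xi$. So (14) gives $\mathbf 1\cdot b=o_P(K)$. By (14), (15) and Step 4, the law of $b\cdot x/K$ under $\mu$ converges in probability to $N(0,J^{-2})$. Hence $m(b)/K\to1/(\sqrt{2\pi}J)=\kappa$ in probability, which proves (b).

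For (c), define
$$\Psi_T(F)=\int\min\{F(t+T)-F(t),\ F(t)-F(t-T)\}\,dt\in[0,T].$$
For every $q$,
$$\langle\ell_T(q,\theta)\rangle=\mathbb E_\mu\int\Big(q\,[G_x(y+TK)-G_x(y)]+(1-q)\,[G_x(y)-G_x(y-TK)]\Big)dy\ \ge\ K\,\mathbb E_\mu\Psi_T\big(F_x(K\,\cdot)\big).$$
By (16) and Step 4, the right side is $K\,\Psi_T(N(0,J^{-2}))+o_P(K)$. As $T\to\infty$,
$$\Psi_T(N(0,J^{-2}))\ \uparrow\ \int\min\{\Phi(Jt),1-\Phi(Jt)\}\,dt=2\kappa .$$
Finally, $\theta\mapsto\ell_T(q,\theta)$ is $2$-Lipschitz for $\|\cdot\|$. By (13), its variance under $\pi$ is at most $4\gamma^2=o_P(K^2)$, uniformly in $q$. Chebyshev's inequality proves (c). ∎
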